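\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{An Approximate Core for Monotone Preferences\\ under Matroid, Matching, and Packing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study group fairness for indivisible public goods when agents may rank outcomes in any monotone way. The two usual ways of limiting a deviating coalition break down in this setting. Scaling its utility, as Fain, Munagala, and Shah do, fails when goods are complements. Scaling its budget leaves it powerless under unit capacities, as in a matching. We scale the deviation itself. An outcome is in the \emph{$\gamma$-sampled core} if, for every feasible set $A$ and every $p$, the expected fraction of agents who strictly prefer an independent $p$-sample of $A$ is at most $\gamma p$. This notion is ordinal and has no additive error.

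We prove that for all monotone preferences the $\gamma$-sampled core is nonempty, with $\gamma$ an absolute constant, under matroid constraints and under matching constraints. We obtain $\gamma=O(r^2\log 2r)$ for intersections of $r$ matroids, and $\gamma=O((2K)^{1/b})$ for $K$ packing constraints with coefficients in $[0,1]$ and capacities at least $b$. Two consequences follow. In public decision making with unrestricted preferences, some outcome is stable, up to a constant factor, against each coalition endowed with a random proportional set of issues. For monotone subadditive utilities, the utility-scaled core can be approximated with multiplicative and additive error $O(\gamma)$. The results are existential and the constants are large. The main tool is a recursive repair scheme in which every repair is planned without knowledge of what it will overwrite.
\end{abstract}

\section{Introduction}

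The value of a public good often depends on which other goods are provided. Suppose a town is deciding where to place a station, which bus routes to run, and where to build a footbridge. One neighborhood benefits only if the station and the bridge are both on its side of the river. Another would be content with any one of three routes. Neither has additive preferences, and the first does not have diminishing returns. The options also exclude one another, since there is only one station to place. What can such groups be guaranteed?

Fain, Munagala, and Shah~\cite{FMS} answered this question for additive utilities. They showed that the \emph{core}, which protects every group in proportion to its size, can be closely approximated under matroid, matching, and large-capacity packing constraints. Jiang, Munagala, and Wang~\cite{JMW} later obtained a constant approximation for all monotone preferences, in models where a group can be handed a fraction of the budget. We give a constant-factor guarantee for the constraints of the first paper and the preferences of the second.

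\subsection{Public Goods Model}

There is a set $N=[n]$ of agents, a finite set $W$ of elements, and a nonempty family $\calF\subseteq 2^W$ of feasible outcomes, closed under taking subsets. Agent $i$ has a function $u_i:\calF\to\mathbb{R}$ that is \emph{monotone}: $u_i(A)\le u_i(B)$ whenever $A\subseteq B$. Except in Theorem~\ref{thm:subadditive}, only the order that $u_i$ induces matters. We consider the constraint families of~\cite{FMS}.

\paragraph{Matroid Constraints.} Here $\calF$ consists of the independent sets of a matroid. Extending an outcome to a basis preserves our guarantees. An important case is \emph{public decision making}~\cite{CFS}, where there is a finite set of issues and one of finitely many alternatives is chosen on each. This includes the allocation of private goods.

\paragraph{Matching Constraints.} Here $W$ is the edge set of a graph and $\calF$ consists of its matchings. We also treat hypergraph matchings and intersections of several matroids.

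\paragraph{Packing Constraints.} Here $A\in\calF$ if $\sum_{j\in A}a_{kj}\le b_k$ for all $k\in[K]$, where $a_{kj}\in[0,1]$. We write $b=\min_k b_k$ and assume $b>0$.

\subsection{Prior Work: Fairness Properties}

A definition of the core has to say how much less a coalition $S$ can do than the whole population. There are two standard answers.

The first scales \emph{utility}. Normalize utilities so that one element adds at most $1$. In~\cite{FMS}, $\bc$ is a \emph{$(\delta,\alpha)$-core outcome} if no $S\subseteq N$ and $A\in\calF$ satisfy
\[
\frac{|S|}{n}\,u_i(A)\ \ge\ (1+\delta)\,u_i(\bc)+\alpha\qquad\text{for all }i\in S,
\]
with one inequality strict. This makes sense for any constraints. With complements, however, $\alpha$ may have to be linear in $|W|$ whatever the value of $\delta$, even for two agents and private goods (Example~\ref{ex:complements} in the appendix).

The second scales \emph{endowments}: the coalition may use an $|S|/n$ fraction of every resource. This makes sense for any preferences. But a fraction of an issue, or of a vertex in a matching, buys nothing. The difficulty of defining endowments for matroids and matchings is pointed out in~\cite{FMS}, and is discussed further by Mavrov, Munagala, and Shen~\cite{MMS}.

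\subsection{Summary of Contributions}

\begin{itemize}
\item We define an ordinal version of the core that applies to all monotone preferences and all downward closed constraints.
\item We prove that it can be satisfied up to an absolute constant under matroid constraints, matching constraints, and packing constraints whose capacities are at least logarithmic in $K$.
\end{itemize}

\subsection{The Sampled Core}

For $A\subseteq W$, let $A[p]$ be the random set that keeps each element of $A$ independently with probability $p$. We call $p$ the \emph{rate} of the sample. When $u_i$ is additive,
\[
\frac{|S|}{n}\,u_i(A)=\E\,u_i\big(A[\,|S|/n\,]\big).
\]
So the definition in~\cite{FMS} can be read as follows: a coalition announces an outcome, and a random portion of it is carried out. This reading does not need additivity. If we count the agents who prefer the sample, it does not need cardinal utilities either.

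\begin{definition}
\label{def:core}
Let $\gamma\ge1$. An outcome $\bc\in\calF$ is in the \textbf{$\gamma$-sampled core} if for every $A\in\calF$ and every $p\in(0,1]$,
\[
\sum_{i\in N}\Pr\big[u_i(A[p])>u_i(\bc)\big]\ \le\ \gamma\,p\,n .
\]
\end{definition}

In particular, suppose a coalition $S$ announces any $A\in\calF$, and $A$ is sampled at rate $|S|/(2\gamma n)$. Then some member of $S$ weakly prefers $\bc$ to the sample with probability at least $1/2$. Pareto improvements preserve Definition~\ref{def:core}, so a nonempty sampled core contains a Pareto optimal outcome. Independence of the sampling matters: no constant $\gamma$ is possible against all lotteries with the same marginals (Example~\ref{ex:correlated}).

\subsection{Our Results}

Our main theorem is proved in Section~\ref{sec:swap}.

\begin{theorem}
\label{thm:main}
Let $\calF$ consist of the common independent sets of $r$ matroids, or of the matchings in a hypergraph with edges of size at most $r$. For all monotone preferences, the $\gamma$-sampled core is nonempty for some $\gamma=O(r^2\log 2r)$. In particular, an absolute constant $\gamma$ suffices for matroid constraints and for matching constraints.
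\end{theorem}

The proof uses only a one-element exchange property. For the class of systems with that property, $\gamma$ must grow at least linearly in $r$, and $\gamma\ge2$ is necessary already for public decision making (Lemma~\ref{lem:lower}). Packing constraints are easier, and we treat them in Section~\ref{sec:packing}.

\begin{theorem}
\label{thm:packing}
Given $K$ packing constraints with coefficients in $[0,1]$ and capacities at least $b$, and any monotone preferences, the $\gamma$-sampled core is nonempty for $\gamma=1200\,(2K)^{1/b}$. This is an absolute constant when $b=\Omega(\log 2K)$.
\end{theorem}

Section~\ref{sec:consequences} derives a guarantee for each of the two standard notions. The first concerns endowments in public decision making. We give a coalition a random set of issues, and let it choose what to do \emph{after} seeing which ones it holds. Say that $S$ \emph{can block $\bc$ using} a set $R$ of issues if it can decide the issues in $R$ so that every member of $S$ strictly prefers the result to $\bc$, however the other issues are decided.

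\begin{theorem}
\label{thm:issues}
There is an absolute constant $\gamma$ with the following property. In every public decision making instance, with issue set $T$ and arbitrary weak orders over complete outcomes, some complete outcome $\bc$ satisfies
\[
\Pr\big[S\text{ can block }\bc\text{ using }T[p]\big]\ \le\ \frac{\gamma\,p\,n}{|S|}
\qquad\text{for all nonempty }S\subseteq N\text{ and }p\in(0,1].
\]
\end{theorem}

No separability across issues is assumed. For private goods, the theorem says that a coalition holding a random $O(|S|/n)$ share of the goods, with a small enough constant, is unlikely to be able to divide them so that all its members gain.

The second consequence concerns utility scaling.

\begin{theorem}
\label{thm:subadditive}
Suppose each $u_i$ is monotone and subadditive, with $u_i(\emptyset)=0$ and value at most $1$ for a single element. Then every outcome in the $\gamma$-sampled core is a $(6\gamma,7\gamma)$-core outcome. Hence, for such utilities, an $(O(1),O(1))$-core outcome exists under matroid constraints, matching constraints, and packing constraints with $b=\Omega(\log 2K)$.
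\end{theorem}

All four results are about existence, and we have not optimized constants. For one matroid our proof gives $\gamma\le 3\cdot10^5$. For additive utilities the bounds in~\cite{FMS} have much smaller multiplicative error and come with efficient algorithms.

\subsection{Related Work}

\paragraph{Core with a Budget.} Cheng et al.~\cite{CJMW} introduced stable lotteries over committees. Jiang, Munagala, and Wang~\cite{JMW} rounded them iteratively to obtain a $32$-approximately stable committee for monotone preferences. Their result allows several budgets, each of which is scaled down for a deviating coalition. Song and Nguyen~\cite{SN} approach the committee problem through an ordinal Lindahl equilibrium. Our Lemma~\ref{lem:lottery} is a variant of these lotteries and equilibria, and Section~\ref{sec:packing} follows the iteration of~\cite{JMW}. Under a single budget, more is known for submodular~\cite{MSWW}, additive~\cite{SkoPB}, and approval~\cite{BGP} utilities.

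\paragraph{Core with Constraints.} Mavrov, Munagala, and Shen~\cite{MMS} define a \emph{restrained core} for arbitrary constraints. They approximate it within a factor $\ee^{\beta}$ in utility for $\beta$-self-bounding functions, a class that includes XOS functions but not all subadditive ones. Skowron~\cite{SkoGen} studies proportionality under general constraints for additive utilities. We know of no earlier constant-factor core guarantee for general monotone preferences under matroid or matching constraints, even for public decision making.

\paragraph{Quantile Shares.} Comparing an agent's bundle with a random bundle is the idea behind the quantile shares of Babichenko et al.~\cite{BFHN}. Jain, Mizgerd, and Ravichandran~\cite{JMR} proposed lowering the sampling rate by a constant factor, and proved that the resulting share is feasible for all monotone valuations. Both papers concern single agents and private goods. Definition~\ref{def:core} carries their benchmark over to coalitions and public goods. With worse parameters, Theorem~\ref{thm:issues} contains both the feasibility of a thinned quantile share and the unit-weight case of~\cite{JMW} (see Section~\ref{sec:issues}).

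\paragraph{Rounding.} The process in Lemma~\ref{lem:mix} keeps several feasible sets compatible by exchanges, as in swap rounding~\cite{CVZ} and random order contention resolution~\cite{AW}. Using extra thinning to compare a dependent random set with a product measure goes back to Liggett, Schonmann, and Stacey~\cite{LSS}. Our exchange property is a one-element form of the one in~\cite{FNSW}. The main new ingredients are Lemma~\ref{lem:alarm} and the construction built on it.

\section{Prelude: Stable Lotteries over Samples}
\label{sec:prelude}

A \emph{plan} is a pair $(A,p)$ with $A\in\calF$ and $p\in(0,1]$. In proving Theorems~\ref{thm:main} and~\ref{thm:packing}, we fix $p_0\in(0,1]$ and establish Definition~\ref{def:core} only for $p\ge p_0$, with $\gamma$ independent of $p_0$. This suffices: $\calF$ is finite, so one outcome works along a sequence $p_0\to0$.

We say that \emph{targets} $(t_i)_{i\in S}$ for a set $S$ of agents have \emph{load} at most $\lambda$ if
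\[
\sum_{i\in S}\Pr\big[u_i(A[p])>t_i\big]\le\lambda p\qquad\text{for all plans }(A,p)\text{ with }p\ge p_0 .
\]
Adding these inequalities gives the following criterion.

\begin{lemma}
\label{lem:add}
Take countably many sets of agents, each with its own targets, whose loads sum to at most $\gamma n$. Let $\bc\in\calF$, and suppose every agent $i$ belongs to one of these sets in which her target is at most $u_i(\bc)$. Then $\bc$ satisfies Definition~\ref{def:core} for all $p\ge p_0$.
\end{lemma}

The next lemma finds targets of small load that can be reached at small total rate.

\begin{lemma}
\label{lem:lottery}
Let $S\subseteq N$, $q\in(0,1]$, and $h\ge3$. There are targets $(t_i)_{i\in S}$ of load at most $6|S|/q$, and a random finite list of plans $(A_l,p_l)$, such that $\sum_l p_l\le3hq$ always, and
\[
\E\prod_l\Pr\big[u_i(A_l[p_l])<t_i\big]\le2^{-h}\qquad\text{for all }i\in S.
\]
The expectation is over the list, and each probability is over one sample.
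\end{lemma}

\begin{proof}
Choose an integer $a_0\ge0$ with $q2^{-a_0}\le p_0$. Let $\Pi$ be the finite set of plans with rates in $\{q,q/2,\dots,q2^{-a_0}\}$. Consider the simplex of vectors $x\in\mathbb{R}_{\ge0}^{\Pi}$ with $\sum p\,x_{A,p}=q$. For such $x$, define
\[
\Lambda_i(z)=\sum_{(A,p)\in\Pi}x_{A,p}\Pr\big[u_i(A[p])\ge z\big],
\qquad
\mathrm{score}(A,p)=\frac1p\sum_{i\in S}\E\,\ee^{-\Lambda_i(u_i(A[p]))}.
\]
The scores are continuous in $x$. By Kakutani's theorem, some $x$ is supported on the plans of maximum score. Fix this $x$ and let $s^*$ be that score. List the values of $u_i$ as $z_{i,1}>z_{i,2}>\cdots$, and put $z_{i,0}=\infty$. Then
\[
qs^*=\sum_{(A,p)\in\Pi}p\,x_{A,p}\,\mathrm{score}(A,p)
=\sum_{i\in S}\sum_{a\ge1}\big(\Lambda_i(z_{i,a})-\Lambda_i(z_{i,a-1})\big)\ee^{-\Lambda_i(z_{i,a})}\le|S|,
\]
because each inner sum is at most $\int_0^\infty \ee^{-y}\,dy$.

All rates in $\Pi$ are at most $q$, so $\Lambda_i(u_i(\emptyset))=\sum x_{A,p}\ge1$. Let $t_i$ be the largest value of $u_i$ with $\Lambda_i(t_i)\ge1$. Every larger value $z$ has $\ee^{-\Lambda_i(z)}>1/\ee$. So for $(A,p)\in\Pi$,
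\[
\sum_{i\in S}\Pr\big[u_i(A[p])>t_i\big]\le \ee\,p\,s^*\le \ee\,p\,|S|/q.
\]
The left side is nondecreasing in $p$, and any $p\in[p_0,q]$ can be rounded up to a rate in $\Pi$ by a factor of at most $2$. For $p>q$, the left side is at most $|S|\le p|S|/q$. Hence the load is at most $2\ee|S|/q\le6|S|/q$.

Now list each $(A,p)\in\Pi$ a Poisson number of times, independently, with mean $hx_{A,p}$. The expected product in the statement equals $\ee^{-h\Lambda_i(t_i)}\le \ee^{-h}$. Also,
\[
\E\exp\Big(\sum_l p_l/q\Big)=\exp\Big(h\sum x_{A,p}\big(\ee^{p/q}-1\big)\Big)\le \ee^{(\ee-1)h},
\]
so $\sum_lp_l>3hq$ has probability at most $\ee^{-h}$. In that event, use the empty list instead. The expected product is then at most $2\ee^{-h}\le2^{-h}$.
\end{proof}

\section{General Packing Constraints}
\label{sec:packing}

We first prove Theorem~\ref{thm:packing}. Here a union of samples of small total rate is likely to be feasible, so agents who miss their targets can be served by further samples.

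\paragraph{Construction.} Let $\theta=(2K)^{-1/b}/\ee$ and $S_1=N$. In round $d=1,2,\dots$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:lottery} to $S_d$, with $h=3$ and $q=\theta2^{-d}/9$.
\item Draw the list, and draw an independent sample $A_l[p_l]$ of each plan in it.
\item Let $S_{d+1}$ contain the agents of $S_d$ for whom none of these samples reaches the target.
\end{enumerate}
Let $\bc$ be the union of all the samples.

\paragraph{Analysis.} We have $\E|S_d|\le8^{1-d}n$. So almost surely every agent reaches her target in some round. The load bounds sum in expectation to at most
\[
\sum_{d\ge1}\frac{54\cdot2^d}{\theta}\,8^{1-d}n=\frac{144n}{\theta}.
\]
With probability at least $2/3$, their sum is at most $432n/\theta\le1200(2K)^{1/b}n$.

Fix a constraint $k$, and let $Y$ be its total consumption by all samples, counted with multiplicity. The consumption $Y'$ of one sample of a plan $(A,p)$ satisfies
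\[
\E\,\theta^{-Y'}\le\exp\Big(p\sum_{j\in A}\big(\theta^{-a_{kj}}-1\big)\Big)\le\exp(p\,b_k/\theta).
\]
The rates in round $d$ always sum to at most $\theta2^{-d}$. Conditioning round by round gives $\E\,\theta^{-Y}\le \ee^{b_k}$, and hence $\Pr[Y>b_k]\le(\ee\theta)^{b_k}\le1/(2K)$. Thus $\bc$ is feasible with probability at least $1/2$. With positive probability it is feasible and the load bound holds, and Lemma~\ref{lem:add} gives Theorem~\ref{thm:packing}.

\section{Matroid and Matching Constraints}
\label{sec:swap}

\subsection{Result and Proof Idea}

\begin{definition}
Let $r\ge1$ be an integer. We call $\calF$ an \textbf{$r$-swap system} if for all $A,B\in\calF$ there are sets $D(e)\subseteq B\setminus A$, one for each $e\in A\setminus B$, such that $(B\setminus D(e))\cup\{e\}\in\calF$, each $D(e)$ has at most $r$ elements, and each element lies in at most $r$ of the sets $D(e)$.
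\end{definition}

A matroid is a $1$-swap system. Indeed, extend $A$ and $B$ to bases $A'$ and $B'$. There is a bijection $\varphi:A'\setminus B'\to B'\setminus A'$ such that every $B'-\varphi(e)+e$ is a basis~\cite{Bru}. Take $D(e)=\emptyset$ if $e\in B'$, and $D(e)=\{\varphi(e)\}\cap B$ otherwise. By taking unions, an intersection of $r$ matroids is an $r$-swap system. For matchings with edges of size at most $r$, let $D(e)$ consist of the edges of $B$ that meet $e$. So Theorem~\ref{thm:main} follows from the next statement. Logarithms are to base $2$.

\begin{theorem}
\label{thm:swap}
For every $r$-swap system and all monotone preferences, the $\gamma$-sampled core is nonempty for $\gamma=41472\,r^2\log(144r)$.
\end{theorem}

Let us explain informally why Section~\ref{sec:packing} does not carry over. Think of public decision making. The first round uses some random issues and satisfies most agents. We cannot simply give the unused issues to the others. Who they are depends on which issues were used, and they may agree with one another only on those issues.

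A repair should therefore use a fresh sample and overwrite earlier decisions. But a repair of rate $\sigma$ can hurt a number of agents proportional to $\sigma n$, and serving them at a still smaller rate costs load proportional to $n$. The loads of successive repairs are then not summable. To avoid this, the damage done by the many small repairs must be handled by the few large ones. Yet a repair must not learn what it will itself overwrite, because its sample would no longer be fresh.

We use a tree of repairs. Each node proposes an outcome for a set of agents, and has children $1,2,\dots$ with decreasing rates. Child $j$ sees all the damage to its parent except the damage due to its own subtree. From this partial view it must decide which agents to take on. Lemma~\ref{lem:alarm} gives a rule under which every damaged agent is taken on by some child, while child $j$ receives a share that is exponentially small in $j$. The rates decrease only polynomially in $j$, so the loads become summable.

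\subsection{Mixing and Overwriting Samples}

From now on $\calF$ is an $r$-swap system. For a set function $G$, its multilinear extension is $g(x)=\E\,G(T)$, where $T$ contains each element $f$ independently with probability $x_f$. Thus $\partial_fg(x)=\E[G(T\cup\{f\})-G(T\setminus\{f\})]$.

\begin{lemma}
\label{lem:delete}
Let $G$ be nondecreasing or nonincreasing. Suppose $|D|\le r$ and $x_f=\beta<1$ for all $f\in D$. Let $x^D$ be $x$ with the coordinates in $D$ set to zero. Then
\[
|g(x)-g(x^D)|\le\beta(1-\beta)^{1-r}\sum_{f\in D}|\partial_fg(x)|.
\]
\end{lemma}

\begin{proof}
Set the coordinates to zero one at a time. The step for $f$ changes $g$ by $\beta|\partial_fg(x')|$, where $x'$ is $x$ with at most $r-1$ other coordinates of $D$ set to zero. Under $x$, those elements are all absent with probability at least $(1-\beta)^{r-1}$. All increments of $G$ have the same sign, so $|\partial_fg(x)|\ge(1-\beta)^{r-1}|\partial_fg(x')|$.
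\end{proof}

The next two proofs run a finite Markov chain for time $\tau\in[0,1]$. For a function $\Psi$ of time and state, the derivative of $\E\Psi$ is the expectation of the \emph{drift}. The drift is $\partial_\tau\Psi$ plus the sum, over transitions, of the transition rate times the change in $\Psi$.

\begin{lemma}[Mixing]
\label{lem:mix}
Let $(A_l,p_l)$ be finitely many plans with $\sum_lp_l\le1/(4r)$. There are random disjoint sets $X_l\subseteq A_l$, whose union is always feasible, such that for all nonincreasing $G_l:2^{A_l}\to[0,\infty)$,
\[
\E\prod_lG_l(X_l)\le\prod_l\E\,G_l(A_l[p_l]).
\]
\end{lemma}

\begin{proof}
We maintain disjoint sets $X_l$ with union $X$, and pools $P_l\subseteq A_l\setminus X$ with $X\cup P_l\in\calF$. Initially $X_l=\emptyset$ and $P_l=A_l$.

For $l\ne l'$ and $e\in P_{l'}$, define $D_{l',l}(e)\subseteq P_l$ as follows. If $e\in P_l$, it is $\{e\}$. Otherwise it is the set $D(e)\subseteq P_l\setminus P_{l'}$ given by the swap property for $A=X\cup P_{l'}$ and $B=X\cup P_l$. For fixed $l$ and $l'$, each $f\in P_l$ lies in at most $r$ of these sets. Each pair $(l',e)$ with $e\in P_{l'}$ fires at rate $4p_{l'}$. When it fires, $e$ moves from $P_{l'}$ to $X_{l'}$, and $D_{l',l}(e)$ is removed from $P_l$ for every $l\neq l'$. This preserves the invariants. We output the sets $X_l$ at time $1$.

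By continuity we may assume $G_l>0$. Let $x^l$ equal $1$ on $X_l$, equal $(1-\tau)p_l$ on $P_l$, and vanish elsewhere. Put
\[
\Psi=\prod_lg_l(x^l),\qquad \delta_{l,f}=\frac{|\partial_fg_l(x^l)|}{g_l(x^l)},\qquad\Delta=\sum_lp_l\sum_{f\in P_l}\delta_{l,f}.
\]
The two sides of the claimed inequality are $\E\Psi$ at times $1$ and $0$. So it suffices to show that the drift is nonpositive. First, $\partial_\tau\Psi=\Delta\Psi$.

Suppose $(l',e)$ fires. The factor $g_{l'}$ is multiplied by at most $1-\frac34\delta_{l',e}$. Every other factor $g_l$ is multiplied by some $1+\eta_l\ge1$, and Lemma~\ref{lem:delete} gives
\[
\eta_l\le\tfrac43\,p_l\sum_{f\in D_{l',l}(e)}\delta_{l,f}.
\]
The removed elements were all absent with probability at least $(1-p_l)^r$, and $G_l\ge0$. So also $1+\eta_l\le(1-p_l)^{-r}$. It follows that $\prod_{l\ne l'}(1+\eta_l)\le4/3$, and by telescoping, that $\prod_{l\ne l'}(1+\eta_l)-1\le\frac43\sum_{l\ne l'}\eta_l$. The relative change in $\Psi$ is therefore at most
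\[
-\tfrac34\,\delta_{l',e}+\tfrac{16}9\sum_{l\ne l'}p_l\sum_{f\in D_{l',l}(e)}\delta_{l,f}.
\]
Multiply by $4p_{l'}$ and sum over $(l',e)$. Since $4r\sum_{l'}p_{l'}\le1$, the drift is at most $(1-3+\frac{16}9)\Delta\Psi\le0$.
\end{proof}

We can now replace the list in Lemma~\ref{lem:lottery} by a single feasible set.

\begin{lemma}[Proposal]
\label{lem:proposal}
Let $S\subseteq N$, $\rho\in(0,1]$, and $h\ge3$. There are $X\in\calF$ and targets $(t_i)_{i\in S}$ of load at most $72rh|S|/\rho$ such that
\[
\sum_{i\in S}\Pr\big[u_i(X[\rho])<t_i\big]\le2^{-h}|S|.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lottery} with $q=\rho/(12rh)$. Given the list, apply Lemma~\ref{lem:mix} to the plans $(A_l,p_l/\rho)$, and let $X=\bigcup_lX_l$. Fix $i\in S$ and put $G_l(T)=\Pr[u_i(T[\rho])<t_i]$. The sets $X_l$ are disjoint and $u_i$ is monotone. So, given these sets, $\Pr[u_i(X[\rho])<t_i]\le\prod_lG_l(X_l)$. By the two lemmas, this product has expectation at most $2^{-h}$. Sum over $i$ and fix a realization of $X$ that is no worse than the average.
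\end{proof}

The next lemma inserts a sample of one feasible set into another, at the cost of a small sample of the latter. Set $k=3r$.

\begin{lemma}[Overwriting]
\label{lem:overwrite}
For $A,B\in\calF$ and $\sigma\in(0,1/2]$, there is a coupling of $Y\sim W[\sigma^k]$ and $Z\sim W[\sigma]$ under which
\begin{equation}
\label{eq:overwrite}
(A\cap B)\cup(B\setminus Z)\cup(A\cap Y)\in\calF .
\end{equation}
\end{lemma}

\begin{proof}
Maintain $Y'\subseteq A\setminus B$ and $P\subseteq B\setminus A$ such that $C=(A\cap B)\cup Y'\cup P$ is feasible. Initially $Y'=\emptyset$ and $P=B\setminus A$. Each $e\in A\setminus C$ fires at rate $\lambda=(\sigma/2)^r/r$. It then joins $Y'$, and we remove from $P$ the set $D(e)$ given by the swap property for $A$ and $C$. At time $1$, the set $Y'$ is a sample of $A\setminus B$ of rate $1-\ee^{-\lambda}\ge\lambda/2\ge\sigma^{3r}$.

Let $G$ be a nondecreasing function on subsets of $B\setminus A$. Let $x$ equal $1-\sigma+\tau\sigma/2$ on $P$ and vanish elsewhere. Each $f\in P$ is removed at total rate at most $r\lambda$. By Lemma~\ref{lem:delete}, the drift of $g(x)$ is at least
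\[
\Big(\frac\sigma2-r\lambda\Big(\frac\sigma2\Big)^{1-r}\Big)\sum_{f\in P}\partial_fg(x)=0.
\]
At time $1$ we have $G(P)\ge g(x)$. So the final pool satisfies $\E\,G(P)\ge\E\,G((B\setminus A)[1-\sigma])$ for every nondecreasing $G$. By Strassen's theorem~\cite{Str}, such an inequality implies a coupling in which one set contains the other. Thus we may couple the process with $Z\sim(B\setminus A)[\sigma]$ so that $(B\setminus A)\setminus Z\subseteq P$. Thin $Y'$ independently to a sample $Y$ of rate $\sigma^k$, and extend $Y$ and $Z$ to $W$ by independent coins. The set in~\eqref{eq:overwrite} is contained in the final $C$.
\end{proof}

We will draw $Z$ before $A$ is known, and later draw $Y$ from its conditional law. Formally, fix a function
\[
Y=\Phi_\sigma(A,B;Z,\xi)
\]
with two properties. First, for all fixed $A,B\subseteq W$, if $Z\sim W[\sigma]$ and $\xi$ is independent and uniform on $[0,1]$, then $Y\sim W[\sigma^k]$. Second, \eqref{eq:overwrite} holds whenever $A,B\in\calF$. When $A$ or $B$ is infeasible, we simply generate $Y$ from $\xi$.

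\subsection{Blind Alarms}

In the next lemma, $Z_j$ stands for the damage due to child $j$, and $\calE$ for the sets whose removal would hurt a given agent.

\begin{lemma}
\label{lem:alarm}
Let $Z_j\sim W[\tau_j]$, for $j\ge1$, be independent, with $\sum_j(j+1)\tau_j\le1/2$. For all integers $a,j$ with $j/2\le a<j$, let $Z_a^{(j)}$ be a further independent copy of $Z_a$, called a \emph{spare}. For every upward closed $\calE\subseteq2^W$, there are events $\mathcal{A}_1,\mathcal{A}_2,\dots$ such that:
\begin{enumerate}
\item $\mathcal{A}_j$ is determined by $\calE$, the spares, and the sets $Z_a$ with $a\ne j$.
\item Almost surely, if $\bigcup_jZ_j\in\calE$, then some $\mathcal{A}_j$ occurs.
\item $\Pr[\mathcal{A}_j]\le2^{-\lfloor j/2\rfloor}\Pr\big[W[1/2]\in\calE\big]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J_j=\{a:j/2\le a<j\}$, so that $|J_j|=\lfloor j/2\rfloor$. Let $U_j=\bigcup_{a\in J_j}Z_a^{(j)}$, and define
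\[
T_j=\bigcup_{l\ne j}Z_l\ \cup\ \bigcup_{l>j}U_l,
\qquad
T_{j,a}=\bigcup_{l\ne j,a}Z_l\ \cup\ \bigcup_{l\ge j}U_l\quad(a\in J_j).
\]
Let $\mathcal{A}_j$ be the event that $T_j\in\calE$ and $T_{j,a}\notin\calE$ for all $a\in J_j$. The first property is immediate.

Almost surely some $Z_j$ is empty, and for that $j$ we have $T_j\supseteq\bigcup_lZ_l$. So if $\bigcup_lZ_l\in\calE$, there is a least $j$ with $T_j\in\calE$. For $a\in J_j$ we have $T_{j,a}\subseteq T_a\notin\calE$. Hence $\mathcal{A}_j$ occurs, which is the second property.

For the third, fix $j$. For $J\subseteq J_j$, exchange the roles of $Z_a$ and $Z_a^{(j)}$ for every $a\in J$. Write $T_j^J$, $T_{j,a}^J$, and $\mathcal{A}_j^J$ for the resulting sets and event. All the events $\mathcal{A}_j^J$ have the same probability. We claim that they are pairwise disjoint.

Let $a$ belong to exactly one of $J$ and $J'$. Of the pair $Z_a,Z_a^{(j)}$, the unions $T_j^{J'}$ and $T_{j,a}^{J}$ use the same member. Of every other such pair, $T_{j,a}^J$ uses both members. All remaining terms of the two unions agree. Hence $T_j^{J'}\subseteq T_{j,a}^J$. The event $\mathcal{A}_j^{J'}$ puts the smaller set in $\calE$, and $\mathcal{A}_j^J$ puts the larger set outside $\calE$. This proves the claim.

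Each of these $2^{\lfloor j/2\rfloor}$ events implies that the union of all the sets, including spares, lies in $\calE$. The set $Z_a$ has exactly $a$ spares. So that union is a sample of $W$ of rate at most $\sum_a(a+1)\tau_a\le1/2$, and the third property follows.
\end{proof}

\subsection{Construction}

A \emph{node} is a finite sequence $v=(j_1,\dots,j_d)$ of positive integers, and its depth is $d(v)=d$. The empty sequence is the root $o$. The children of $v$ are the sequences $vj$ for $j\ge1$. The subtree of $v$ includes $v$. Let $H=6k\log(48k)$, and define
\[
s(v)=\sum_{a=1}^{d}\log(2j_a),\qquad
\sigma_v=2^{-4s(v)},\qquad
\rho_v=\tfrac14\,\sigma_v^{k(d(v)+1)},\qquad
h_v=H\,(s(v)+2)^2 .
\]
Note that $d(v)\le s(v)$. Since $\sum_j(2j)^{-2}<1/2$ and $\sum_j(2j)^{-4}<1/11$, summing over depths gives
\begin{equation}
\label{eq:sums}
\sum_{v\ne o}2^{-2s(v)}<1,\qquad\sum_{v\ne o}\sigma_v<\frac1{10}.
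\end{equation}

Each node $v$ will receive a set $N_v$ of agents, starting with $N_o=N$. We also build sets $Q_0\subseteq Q_1\subseteq\cdots$ of permanently chosen elements, starting with $Q_0=\emptyset$. For $d=0,1,2,\dots$, stage $d$ has five steps. All newly drawn variables are independent of one another and of the past. Step~2 uses variables from Steps~3 and~4 of earlier stages.

\begin{enumerate}
\item \textbf{Propose.} For each $v$ of depth $d$, apply Lemma~\ref{lem:proposal} to $(N_v,\rho_v,h_v)$. Choose the resulting set $X_v$ and targets $t^v_i$ by a fixed deterministic rule.

\item \textbf{Filter.} For each $v$ of depth $d$, put $I_{v,0}=X_v$. For $\ell=0,\dots,d-1$, let
\[
Y_{v,\ell}=\Phi_{\sigma_v}\big(Q_\ell\cup I_{v,\ell},\,B_\ell;\ R_{v,\ell},\,\xi_{v,\ell}\big),
\qquad I_{v,\ell+1}=I_{v,\ell}\cap Y_{v,\ell}.
\]

\item \textbf{Merge.} If $d=0$, put $Y_{o,0}=W$. Otherwise, fix an enumeration of the nodes of depth $d$, and put $C_0=Q_d$. For the $a$-th node $v$, draw $Z'_a\sim W[\sigma_v]$ and a uniform $\xi'_a$, and let
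\[
Y'_a=\Phi_{\sigma_v}\big(Q_d\cup I_{v,d},\,C_{a-1};\ Z'_a,\,\xi'_a\big),
\qquad C_a=Q_d\cup(C_{a-1}\setminus Z'_a)\cup(I_{v,d}\cap Y'_a).
\]
For this node, define $Y_{v,d}=Y'_a\setminus\bigcup_{a'>a}Z'_{a'}$. In both cases, let
\[
L_v=I_{v,d}\cap Y_{v,d},\qquad B_d=Q_d\cup\bigcup_{d(v)=d}L_v .
\]

\item \textbf{Reserve.} For each $w$ of depth greater than $d$, draw $R_{w,d}\sim W[\sigma_w]$ and a uniform $\xi_{w,d}$. Let
\[
Q_{d+1}=Q_d\cup\Big(B_d\setminus\bigcup_{d(w)>d}R_{w,d}\Big).
\]

\item \textbf{Alarm.} Let $v$ have depth $d$. For $j\ge1$, let $Z^v_j$ be the union of $R_{w,d}$ over the subtree of $vj$. Let $Z^v_0$ be the union of all the other sets $R_{w,d}$. Draw spares for $(Z^v_j)_{j\ge1}$. For $i\in N_v$, define the upward closed family
\[
\calE^v_i=\big\{T\subseteq W:\ u_i\big(L_v\setminus(Z^v_0\cup T)\big)<t^v_i\big\}.
\]
Let $N_{vj}$ contain those $i\in N_v$ for which the event $\mathcal{A}_j$ of Lemma~\ref{lem:alarm} occurs for $\calE^v_i$.
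\end{enumerate}
The outcome is $\bc=\bigcup_dQ_d$.

Lemma~\ref{lem:alarm} does apply in Step~5. The sets $Z^v_j$ are independent samples of $W$. By~\eqref{eq:sums}, for $j\ge1$ the rate of $Z_j^v$ is at most $1.1(2j)^{-4}$, and $\sum_j1.1(j+1)(2j)^{-4}<1/2$.

\subsection{Analysis}

We show that $\bc$ is feasible, that every proposal is sampled faithfully, and that the expected total load is $O(r^2\log 2r)\cdot n$.

\subsubsection{Feasibility}

\begin{lemma}
\label{lem:feasible}
The outcome $\bc$ is feasible, and it contains $L_v\setminus\bigcup_{j\ge0}Z^v_j$ for every node $v$.
\end{lemma}

\begin{proof}
We show by induction that $B_d\in\calF$. We have $B_0=X_o\in\calF$. Let $d\ge1$ and let $v$ have depth $d$. The set $Q_0\cup I_{v,0}=X_v$ is feasible. Suppose $A=Q_\ell\cup I_{v,\ell}$ is feasible for some $\ell<d$. Since $Q_\ell\subseteq A\cap B_\ell$,
\[
Q_{\ell+1}\cup I_{v,\ell+1}\subseteq(A\cap B_\ell)\cup(B_\ell\setminus R_{v,\ell})\cup(A\cap Y_{v,\ell}),
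\]
and the right side is feasible by~\eqref{eq:overwrite}. Hence $Q_d\cup I_{v,d}\in\calF$.

By~\eqref{eq:overwrite} again, every $C_a$ in Step~3 is feasible. The set $C_a$ contains $Q_d$ and the sets $L_v$ of the first $a$ nodes. As $W$ is finite, $B_d\subseteq C_a$ for some $a$, so $B_d\in\calF$.

The increasing sets $Q_{d+1}\subseteq B_d$ are therefore feasible, and they eventually equal $\bc$. Finally, if $v$ has depth $d$, then $L_v\setminus\bigcup_{j\ge0}Z_j^v\subseteq Q_{d+1}$ by Step~4.
\end{proof}

\subsubsection{Every Sample Is Fresh}

The sets reserved for a node influence the rest of the tree, and they influence the sets $Q_\ell$ and $B_\ell$ used by its own ancestors. Nevertheless, the node receives a true sample of its proposal.

\begin{lemma}
\label{lem:fresh}
For every node $v$ there is a number $\pi_v\ge0.9\,\sigma_v^{k(d(v)+1)}$ such that, given $N_v$, the set $L_v$ is distributed as $X_v[\pi_v]$.
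\end{lemma}

\begin{proof}
The claim is trivial for the root. We begin with Step~3. Let $w$ be the $a$-th node of depth $\ell\ge1$. Steps~1 and~2 draw nothing, so the inputs to the merge at stage $\ell$ are determined by the earlier stages. Given those stages, $Y'_a$ has law $W[\sigma_w^k]$ and is independent of the later sets $Z'_{a'}$. So $Y_{w,\ell}$ is a sample of $W$, independent of the earlier stages. Its rate is a fixed number, which is at least $0.9\,\sigma_w^k$ by~\eqref{eq:sums}.

Now let $o=v_0,v_1,\dots,v_d=v$ be the path to $v$. For $\ell<d$, write $v_{\ell+1}=v_\ell j$. Let $V_\ell$ consist of the spares drawn for $v_\ell$ and the sets $Z^{v_\ell}_{j'}$ with $j'\ge0$, $j'\ne j$. Almost surely only finitely many of these sets are nonempty, so $V_\ell$ is a discrete random variable. Define the \emph{transcript} to be the collection
\[
(Y_{v_a,\ell})_{0\le\ell\le a\le d},\qquad(V_\ell)_{0\le\ell<d}.
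\]
By the first property in Lemma~\ref{lem:alarm}, $N_{v_{a+1}}$ is a function of $N_{v_a}$, $L_{v_a}$, and $V_a$. Also $L_{v_a}=X_{v_a}\cap\bigcap_{\ell\le a}Y_{v_a,\ell}$. Hence $N_{v_a}$ and $X_{v_a}$ are functions of the entries $Y_{v_{a'},\cdot}$ and $V_{a'}$ with $a'<a$. The set $I_{v_a,\ell}$ is a function of those entries and of $Y_{v_a,0},\dots,Y_{v_a,\ell-1}$.

Fix a candidate value $(y_{a,\ell}),(\nu_\ell)$ for the transcript. Let $\iota_{a,\ell}$ be the value of $I_{v_a,\ell}$ that it determines. This is a fixed set. The transcript takes the candidate value if and only if the following events all occur:
\begin{align}
Y_{v_\ell,\ell}&=y_{\ell,\ell}&&(0\le\ell\le d),\label{eq:t1}\\
\Phi_{\sigma_{v_a}}\big(Q_\ell\cup\iota_{a,\ell},\,B_\ell;\ R_{v_a,\ell},\,\xi_{v_a,\ell}\big)&=y_{a,\ell}&&(0\le\ell<a\le d),\label{eq:t2}\\
V_\ell&=\nu_\ell&&(0\le\ell<d).\label{eq:t3}
\end{align}
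Necessity is clear. For sufficiency, induction on $a$ and then on $\ell$ shows that $I_{v_a,\ell}=\iota_{a,\ell}$ and $Y_{v_a,\ell}=y_{a,\ell}$.

In this description, the events with index $\ell$ are determined by the end of stage $\ell$. We compute their probabilities stage by stage. Given the earlier stages, \eqref{eq:t1} has a fixed probability, by the first paragraph. Next condition also on the merge at stage $\ell$, which fixes $Q_\ell$ and $B_\ell$. For each $a>\ell$, the event~\eqref{eq:t2} then depends only on the new pair $(R_{v_a,\ell},\xi_{v_a,\ell})$. Its probability is $\Pr[W[\sigma_{v_a}^k]=y_{a,\ell}]$, whatever $Q_\ell$ and $B_\ell$ are. The variable $V_\ell$ is built from other new variables, because every $v_a$ with $a>\ell$ lies in the subtree of $v_{\ell+1}$, and $V_\ell$ omits that subtree. So these events are conditionally independent, and each has a fixed probability.

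The probability of the candidate value is thus a product with one factor for each entry. Hence the entries of the transcript are independent, and $Y_{v_a,\ell}\sim W[\sigma_{v_a}^k]$ for $\ell<a$. In particular, $Y_{v,0},\dots,Y_{v,d}$ are independent of one another and of $N_v$. The lemma follows, since $L_v=X_v\cap\bigcap_{\ell\le d}Y_{v,\ell}$.
\end{proof}

\subsubsection{Approximate Core}

\begin{lemma}
\label{lem:population}
For every node $v$ and every $j\ge1$, we have $\E|N_{vj}|\le2^{-h_v-\lfloor j/2\rfloor}\,n$.
\end{lemma}

\begin{proof}
The sets $(Z^v_a)_{a\ge1}$ and their spares are independent of $(N_v,L_v,Z^v_0)$. Condition on $N_v$, and take $i\in N_v$. By Lemma~\ref{lem:alarm},
\[
\Pr[i\in N_{vj}]\le2^{-\lfloor j/2\rfloor}\Pr\Big[u_i\big(L_v\setminus(Z^v_0\cup W[1/2])\big)<t^v_i\Big],
\]
where $W[1/2]$ is independent of everything else. The sample $Z^v_0$ is independent of $(N_v,L_v)$ and has rate at most $1/10$. By Lemma~\ref{lem:fresh}, the set inside $u_i$ is therefore a sample of $X_v$ of rate at least $0.9\cdot\frac12\cdot\pi_v\ge\rho_v$. Sum over $i\in N_v$, and use monotonicity and Lemma~\ref{lem:proposal}.
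\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Let $w=vj$, and write $s=s(v)$, $s'=s(w)=s+\log(2j)$, and $a=6k(s+2)$. We have $h_w\le4H\cdot2^{2s'}$. Since $d(w)+1\le s+2$, we also have $1/\rho_w\le4\cdot2^{4k(s+2)s'}$. As $4k(s+2)+4\le a$,
\begin{equation}
\label{eq:cost}
h_w/\rho_w\le16H\cdot2^{(a-2)s'}.
\end{equation}
Next, $\log y\le y$ gives $a\log(2j)\le a\log(8a)+j/4$. Also $j/4\le\lfloor j/2\rfloor+1$ and $\log(8a)\le\log(48k)+s+1$. Therefore
\[
as'\le a\big(2s+2+\log(48k)\big)+\lfloor j/2\rfloor\le a(s+2)\log(48k)+\lfloor j/2\rfloor=h_v+\lfloor j/2\rfloor.
\]
Lemma~\ref{lem:population} now gives $\E|N_w|\le2^{-as'}n$. The root has $h_o/\rho_o=16H$. By~\eqref{eq:cost} and~\eqref{eq:sums},
\begin{equation}
\label{eq:total}
\E\sum_w\frac{h_w|N_w|}{\rho_w}\le16Hn+16Hn\sum_{w\ne o}2^{-2s(w)}\le32Hn .
\end{equation}

In particular, almost surely only finitely many sets $N_w$ are nonempty. So each agent $i$ has a node $v$ such that $i\in N_v$ but $i\notin N_{vj}$ for all $j$. By the second property in Lemma~\ref{lem:alarm}, almost surely $\bigcup_{j\ge1}Z^v_j\notin\calE^v_i$ at such a node. Lemma~\ref{lem:feasible} and monotonicity then give $u_i(\bc)\ge t^v_i$.

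Choose a realization in which this holds for all agents and the sum in~\eqref{eq:total} is at most $32Hn$. By Lemma~\ref{lem:proposal}, the loads of all nodes sum to at most
\[
72r\cdot32Hn=41472\,r^2\log(144r)\,n .
\]
Lemma~\ref{lem:add} completes the proof.
\end{proof}

\paragraph{Lower Bound.} Some approximation, and some dependence on $r$, are unavoidable.

\begin{lemma}
\label{lem:lower}
The $\gamma$-sampled core can be empty in an $r$-swap system if $\gamma<r/2$, and in public decision making if $\gamma<2$.
\end{lemma}

\begin{proof}
Consider matchings in the hypergraph whose edges are the rows and columns of an $r\times r$ grid. One agent wants some row to be chosen, and a second wants some column. Every outcome fails one of them. She can announce all $r$ of her edges, so $1-(1-p)^r\le2\gamma p$ for all $p$. Letting $p\to0$ gives $\gamma\ge r/2$.

For the second claim, take a committee election with $m$ seats in which each agent compares committees by her favorite member. For every $\gamma<2$ there is such an election in which, for every committee, more than $\gamma n/m$ agents prefer some single candidate~\cite[Theorem 4]{JMW}. View the seats as issues and the candidates as alternatives. Announce that candidate for every seat and let $p\to0$. This violates Definition~\ref{def:core}.
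\end{proof}

\section{Endowments and Scaled Utilities}
\label{sec:consequences}

\subsection{Random Endowments of Issues}
\label{sec:issues}

In Definition~\ref{def:core} the deviation is announced before it is sampled. To let a coalition respond to its endowment, we make its entire strategy an alternative.

\begin{proof}[Proof of Theorem~\ref{thm:issues}]
Represent the order of agent $i$ by a function $u_i$ on complete outcomes. For a partial assignment $y$, let $u_i(y)$ be the minimum over its completions. A \emph{strategy} $\varphi$ maps each $R\subseteq T$ to an assignment $\varphi(R)$ of the issues in $R$. The set $\Sigma$ of strategies is finite.

Form a new instance with the same issues, in which every issue has the set of alternatives $\Sigma$. For a partial assignment $X$ of this instance, let $R_\varphi(X)$ be the set of issues assigned $\varphi$. Define
\[
U_i(X)=\max_{\varphi\in\Sigma}\ \min_{R\supseteq R_\varphi(X)}u_i(\varphi(R)).
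\]
These functions are monotone, and the constraint is a partition matroid. Let $X$ be in the $\gamma$-sampled core, with $\gamma$ from Theorem~\ref{thm:swap} for $r=1$. The sets $R_\varphi(X)$ are disjoint, so some complete outcome $\bc$ extends all the assignments $\varphi(R_\varphi(X))$. Then $u_i(\bc)\ge U_i(X)$ for every $i$.

Fix $S$, and let $\mathcal{B}$ be the family of sets using which $S$ can block $\bc$. This family is upward closed. Choose a strategy $\varphi$ that selects a blocking assignment on every $R\in\mathcal{B}$. For $R\in\mathcal{B}$ and $i\in S$,
\[
U_i(R\times\{\varphi\})\ge\min_{R'\supseteq R}u_i(\varphi(R'))>u_i(\bc)\ge U_i(X).
\]
Definition~\ref{def:core} with $A=T\times\{\varphi\}$ now gives $|S|\cdot\Pr[T[p]\in\mathcal{B}]\le\gamma pn$.
\end{proof}

We note two special cases. For private goods with monotone valuations and $|S|=1$, each agent weakly prefers her bundle to a sample of rate $1/(2\gamma n)$ with probability at least $1/2$. This is a thinned quantile share in the sense of~\cite{JMR}. For a committee with $m$ seats and monotone preferences, a coalition that prefers a committee of size $m'\le m$ can block using any $m'$ seats. At rate $m'/m$ it holds that many with probability at least $1/2$. So its size is at most $2\gamma nm'/m$, which is approximate stability in the sense of~\cite{JMW}.

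\subsection{Subadditive Utilities}

We use Talagrand's inequality for control by two points~\cite[Theorem 3.1.1]{Tal}. Let $\mathcal{D}$ be an event of positive probability in a finite product space. Let $f(x)$ be the minimum, over $y,y'\in\mathcal{D}$, of the number of coordinates $j$ with $x_j\notin\{y_j,y'_j\}$. Then $\E\,2^{f}\le\Pr[\mathcal{D}]^{-2}$.

\begin{proof}[Proof of Theorem~\ref{thm:subadditive}]
Let $\bc$ be in the $\gamma$-sampled core. Fix a nonempty $S$ and $A\in\calF$, and put $p=|S|/(2\gamma n)\le1/2$. For some $i\in S$, the family $\mathcal{D}=\{T\subseteq A:u_i(T)\le u_i(\bc)\}$ has probability at least $1/2$ under $A[p]$. Talagrand's inequality and Jensen's inequality give $\E f\le2$. Every $T\subseteq A$ is covered by two members of $\mathcal{D}$ and at most $f(T)$ further elements. By subadditivity,
\[
\E\,u_i(A[p])\le2u_i(\bc)+2.
\]
In the other direction, place each element of $A$ in one of $\lceil1/p\rceil\le3/(2p)$ parts, uniformly and independently. Each part is a sample of rate at most $p$, so $u_i(A)\le\frac3{2p}\E\,u_i(A[p])$. Hence
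\[
\frac{|S|}n\,u_i(A)=2\gamma p\,u_i(A)\le6\gamma\big(u_i(\bc)+1\big)<(1+6\gamma)\,u_i(\bc)+7\gamma .
\]
So $\bc$ is a $(6\gamma,7\gamma)$-core outcome. The existence claims follow from Theorems~\ref{thm:main} and~\ref{thm:packing}.
\end{proof}

\section{Conclusion}

Reading utility scaling as random sampling gives a version of the core that needs only monotone ordinal preferences. We showed that it can be satisfied up to a constant factor under matroid, matching, and large-capacity packing constraints.

Several questions remain. For public decision making, the best factor lies between $2$ and our large constant. For $r$-swap systems it lies between $r/2$ and $O(r^2\log 2r)$. Our proof uses fixed points over all feasible outcomes, and it would be useful to identify preferences with complements for which the guarantee can be achieved efficiently. Finally, Theorem~\ref{thm:issues} fixes the coalition before the issues are drawn, and Definition~\ref{def:core} fixes the deviation. We do not know whether a constant factor is possible when both may be chosen afterwards.

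\appendix
\section{Impossibility Examples}

\begin{example}
\label{ex:complements}
Utility scaling fails with complements. Take $2m$ private goods and two agents, each of whom values a bundle of $x$ goods at $\max(0,x-m)$. One good adds at most $1$. In every allocation some agent has utility $0$, while her scaled utility for all the goods is $m/2$. So there is no $(\delta,\alpha)$-core outcome for any $\delta$ and any $\alpha<m/2$.
\end{example}

\begin{example}
\label{ex:correlated}
The samples in Definition~\ref{def:core} cannot be replaced by arbitrary random subsets of $A$ with marginals $p$. Arrange $m^2$ private goods in a square. The first agent is satisfied only by a complete row, and the second only by a complete column. Every allocation leaves one of them unsatisfied, say the first. A uniformly random row contains each good with probability $p=1/m$, and she strictly prefers it with certainty. The modified definition would therefore require $\gamma\ge m/2$.
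\end{example}

\end{document}
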